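# Spontaneous Symmetry Breaking in Two-layered ReLU Networks and the Failure of Over-parameterization on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a wide two-layered ReLU student with positive top weights learns a positive teacher by gradient descent, when inputs and initial weights are Gaussian and both layers are trained. We prove that it need not, even for an orthogonal teacher in dimension $d$ and a student of width $\exp(d^{c})$. The result covers teachers made of many well-spread light nodes and one heavy direction $e$, which carries weights $p_+$ and $p_-$ on $\sigma(e\cdot x)$ and $\sigma(-e\cdot x)$. For small $p=p_++p_-$ we determine the limiting population loss: it is $4\frac{\pi-3}{\pi-2}\,p_{-s}^4+o(p^4)$. Here $s$ is a fair coin, the sign of the most extreme initial overlap with $e$. This law is the same at all widths from $d$ to $\exp(p^{-1/20})$. Training therefore fails half of the time for one heavy ReLU, and with probability tending to one for one heavy absolute value, however long it runs. Other algorithms learn these teachers in polynomial time.

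## 1 Introduction

Wide networks are easier to train than narrow ones, and the teacher-student model of Tian (2017) is a standard place to look for the reason. A student

$$g(x)=\sum_{i=1}^n a_i\,\sigma(u_i\cdot x),\qquad a_i\ge0,\quad |u_i|=1,\quad \sigma(z)=\max(z,0),\tag{1}$$

is fitted to a teacher of the same form on inputs $x\sim\mathcal N(0,I_d)$. For several nodes, Tian proved convergence from an initialization that depends on the teacher, and left teacher-independent initialization open. Safran and Shamir (2018) then found spurious local minima, and observed that a few extra nodes make them very rare. The main question since then has been whether random initialization and polynomial width are enough to learn the teacher.

We give a negative answer when the top weights are trained and remain positive. Take the orthogonal teacher

$$g^*(x)=p\,\sigma(x_1)+\frac1{d-1}\sum_{j=2}^d\sigma(x_j)$$

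with $p=d^{-c_0}$ for a small constant $c_0$. At every width from $d$ to $\exp(d^{c_0/20})$, gradient descent ends at a loss of order $p^4$ with probability $1/2+o(1)$. If the teacher uses absolute values, the probability is $1-o(1)$.

The analysis has three parts. We reduce the population gradient to a function of one overlap per node, with errors controlled for polynomial time. We then find a region that no student node can leave once the loss is near a certain explicit value. Finally, we follow the trajectory from random initialization into that region.

The cause is spontaneous symmetry breaking. The two ends $\pm e$ of the heavy direction attract student nodes almost equally. The first nodes to reach one end grow so fast that they remove the attraction before any node reaches the other. More width makes the race closer, but only logarithmically.

## 2 Related Works

With the top layer fixed, convergence is known for one teacher node at any student width (Xu and Du, 2023), for two nodes at an acute angle (Li, Li, Wu and Wang, 2026), and for constantly many nodes after weak recovery (Zhu, Liu and Cevher, 2025). With trained positive top weights, Zhou, Ge and Jin (2021) prove local convergence. The closest work is Li, Ma and Zhang (2020), whose student and initialization we use. For orthogonal absolute-value teachers whose weights agree up to a constant factor, they show that truncated gradient descent reaches loss $o(1/d)$ at polynomial width. We show that one heavier node can hold plain gradient descent at loss $1/\mathrm{polylog}(d)$ at any given polynomial width.

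On the landscape side, Safran, Yehudai and Shamir (2021) give conditions under which splitting a node turns a minimum into a saddle. Huang, Loureiro and Sarao Mannelli (2026) describe families of minima with anti-aligned nodes. Zimmermann, Grillo, Balakin and Loho (2026) construct a planar teacher with spurious minima at every width. The existence of such minima does not show that a wide random student reaches them.

At infinite width, Chizat and Bach (2018) prove under regularity assumptions that a convergent flow from a fully supported initialization is globally optimal. Glasgow and Bruna (2026) transfer fast mean-field convergence to polynomial width. Wang and Yang (2026) design an initialization for which tracking the mean-field limit needs exponential width, because the finite network fits earlier than its limit. In our setting the initialization is Gaussian and the finite network never fits.

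Correlational query lower bounds (Goel et al., 2020; Diakonikolas et al., 2020) use teachers with mixed signs. Positive teachers are learnable in polynomial time (Diakonikolas et al., 2026; Zheng, 2026), so a lower bound for them must come from the dynamics.

Several ideas we use are earlier ones. The tensor expansion of the loss is from Ge, Lee and Ma (2018). Li, Ma and Zhang (2020) identified the order of the early stages: second moments are matched first, and a cubic drift then selects lucky nodes. Winner-take-all growth was described by Tian, Jiang, Gong and Morcos (2019). The ambiguity caused by $\sigma(z)-\sigma(-z)=z$ is noted by Zhou, Ge and Jin (2021). Section 5 uses a dual certificate, as is usual in optimization over measures (Chizat, 2022).

## 3 Problem Definition

**Teacher.** Let $e,v_1,\dots,v_K$ be unit vectors and let $p_\pm,a_j^*\ge0$. The teacher is

$$g^*(x)=p_+\sigma(e\cdot x)+p_-\sigma(-e\cdot x)+\sum_{j=1}^K a_j^*\sigma(v_j\cdot x),\qquad \sum_j a^*_j=1,\quad \sum_j a_j^*v_jv_j^\top\preceq d^{-3/4}I_d.\tag{2}$$

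Put $p=p_++p_-$. The population loss is $J=\pi\,\mathbb E(g-g^*)^2$, where the factor $\pi$ only simplifies constants. Its minimum is zero once the student has as many nodes as the teacher.

**Training.** The initial vectors $w_i$ are independent with law $\mathcal N(0,\frac{\alpha}{nd}I_d)$. We allow either of two rules.

- **(T1)** The student is $\sum_i|w_i|\sigma(w_i\cdot x)$. It is trained by gradient flow, or by gradient descent with step $\eta\le1/d$. We place the iterates at times $0,\eta,2\eta,\dots$ and interpolate linearly.
- **(T2)** The student is $\sum_io_i\sigma(w_i\cdot x)$ with $o_i(0)=|w_i(0)|$. Both layers follow gradient flow.

Both have the form (1), with $a_i=|w_i|^2$ and $u_i=w_i/|w_i|$.

**Regime.** For a sufficiently small absolute constant $c_0>0$, we assume throughout that

$$n\ge d,\qquad d^{-c_0}\le p\le(\log n)^{-20},\qquad n^{-10}\le\alpha\le1.\tag{3}$$

We abbreviate

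$$\ell=\log n,\quad \tau=\sqrt{\log(1/p)},\quad T=\tau/p^2,\quad \delta=d^{-3/8},\quad\theta=d^{-0.36},\quad\varepsilon=p^{20}.$$

The constants $c,C$ and those in $O(\cdot)$, $\lesssim$, $\asymp$ are absolute, and $c_0$ is chosen after them. The symbol $o(\cdot)$ refers to $d\to\infty$, uniformly over (2), (3) and the training rule.

## 4 The Reduced Formula

**Population gradient.** For unit $u,v$ we have $2\pi\,\mathbb E[\sigma(u\cdot x)\sigma(v\cdot x)]=k(u\cdot v)$ (Cho and Saul, 2009; Tian, 2017), where

$$k(z)=\sqrt{1-z^2}+(\pi-\arccos z)z=\sum_{j\ge0} k_jz^j=1+\tfrac\pi2z+\tfrac12z^2+h(z).$$

Since $k'(z)=\frac\pi2+\arcsin z$, all $k_j$ are nonnegative, $\sum_j jk_j=\pi$, and $h(z)=z^4/24+\cdots$ is even. Put

$$h_1=h(1)=\frac{\pi-3}2,\qquad\kappa=h_1+\frac12,\qquad\gamma=\frac{h_1}{\kappa}=\frac{\pi-3}{\pi-2}.$$

Let $\nu$ be the signed measure on the sphere given by the student's weights minus the teacher's. Define

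$$\Phi(u)=\int k(u\cdot v)\,d\nu(v),\qquad F(u)=\int k'(u\cdot v)\,v\,d\nu(v).$$

Then $2J=\int\Phi\,d\nu$. With $\lambda=4$ for (T1) and $\lambda=2$ for (T2), the dynamics is

$$\dot a_i=-\lambda a_i\big(\Phi(u_i)+O(1/d)\big),\qquad \dot u_i=-F(u_i)+(F(u_i)\cdot u_i)u_i+O(1/d).\tag{4}$$

The error terms occur only for discrete steps (Lemma 1).

**One overlap per node.** Write $z_i=u_i\cdot e$, and let $\perp$ denote projection onto $e^\perp$. Set $M_j=\sum_ia_iz_i^j$, $M=M_0$ and $m=p_+-p_-+\sum_ja_j^*\,v_j\cdot e$. The mismatches in mass, mean and second moment are

$$A=M-1-p,\qquad B=\tfrac\pi2(M_1-m),\qquad D=M_2-p.$$

The reduced potential and velocity are

$$\varphi(z)=A+Bz+\sum_{j\ge1}k_{2j}(M_{2j}-p)z^{2j},\qquad f(z)=-(1-z^2)\varphi'(z).\tag{5}$$

The *core* $\mathcal C$ is the set of nodes with $\sqrt d\,|z_i(0)|\le\sqrt\ell/4$. The other nodes form the *tail* $\mathcal T$. Finally, let $D_+=\max(D,0)$ and

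$$\Delta(t)=d^{-1/2}+\max_{t'\le t}\max_{i,l}|z_i(t')-z_l(t')|.$$

**Theorem 1.** *The following holds on an event of probability $1-o(1)$. Suppose that on an interval $[0,t_*]\subset[0,T]$,*

$$M\le3,\qquad \int_0^t(|B|+D_+)\le2\log(1/p),\qquad |z_i|\le\tfrac14\ \text{ for } i\in\mathcal C.\tag{H1}$$

*Then on that interval:*

*(a) $\sum_ia_iu_i^\perp (u_i^{\perp})^\top\preceq\theta^2MI_d$, and $\Phi(u)=\varphi(u\cdot e)+O(\theta)$ for all unit $u$;*

*(b) $\sum_{i\in\mathcal T}a_i(1-z_i^2)\le\varepsilon^2M$;*

*(c) $\dot z_i=f(z_i)+O(d^{-1/5}\Delta)$ whenever $|z_i|\le1/2$.*

A direct Grönwall estimate would lose a factor $e^{CT}$. We avoid it because the gating matrix $[k'(u_i\cdot u_l)]$ is positive semidefinite, so it can only reduce the second moment orthogonal to $e$. Part (b) says that tail nodes can carry noticeable weight only near $\pm e$.

## 5 Trapping Region Analysis

Suppose that the student has nodes at $e$ but none near $-e$. It can match the even part of the heavy teacher nodes by placing weight $p$ at $e$. This leaves a linear error, which the other nodes cancel by tilting to $z\approx-2p_-$. The tilt creates a surplus in the second moment, and that surplus pushes back any node that moves toward $-e$.

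**Theorem 2.** *Suppose that $p_-/p$ is bounded away from zero. If at some time all $z_i\ge-1/4$ and $J\le4\gamma p_-^4+o(p^4)$, then at all later times every $z_i>-1/2$ and $J=4\gamma p_-^4+o(p^4)$.*

The restoring force acts on each node regardless of its weight. Spare nodes therefore do not help the student escape.

## 6 Convergence Analysis

### 6.1 The limiting loss

Let $s\in\{+,-\}$ be the sign of the initial overlap $z_i(0)$ that is largest in absolute value. By symmetry, $s$ is a fair coin.

**Theorem 3 (main result).** *For every teacher (2), in the regime (3) and under either training rule, with probability $1-o(1)$,*

$$\sup_{t\ge T}\ \Big|J(t)-4\,\frac{\pi-3}{\pi-2}\,p_{-s}^4\Big|=o(p^4).$$

The proof compares time scales. By time $O(\ell/p)$ the overlaps have spread to variance about $p$. They then follow $\dot z\approx pz^3/6$, so a node that starts $y$ standard deviations out runs away at a time of order $1/(p^2y^2)$. The leaders of the two sides have $y^2\approx2\ell$, and their values of $y^2$ differ by order one. Their arrival times thus differ by order $1/(p^2\ell^2)$. The winning side needs far less time than this to acquire weight $p$. The other overlaps then contract, and the student enters the region of Theorem 2.

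### 6.2 Consequences for over-parameterization

The loss is nonincreasing, so it has a limit $J_\infty=\inf_tJ(t)$.

**Corollary 1.** *Assume (3).*

*(i) For $g^*=p\,\sigma(x_1)+\frac1{d-1}\sum_{j\ge2}\sigma(x_j)$, the ratio $J_\infty/p^4$ converges in law to the uniform distribution on $\{0,4\gamma\}$. The same holds if the light nodes are $K\ge d$ independent uniform directions with equal weights.*

*(ii) For $g^*=\frac p2|x_1|+\frac1{2(d-1)}\sum_{j\ge2}|x_j|$, which has $2d$ ReLU nodes, $J_\infty/p^4\to\gamma/4$ in probability.*

**Corollary 2.** *Let $d\le n\le\exp(d^{c_0/20})$. There is a teacher with $2d$ nodes, independent of $n$, for which $J_\infty\ge cd^{-4c_0}$ with probability $1-o(1)$. If the teacher may depend on $n$, the bound becomes $J_\infty\ge c(\log n)^{-80}$.*

So to reach loss $L$ with constant probability on all positive teachers of bounded total weight and size $\mathrm{poly}(1/L)$, an over-parameterized student needs width $\exp(L^{-\Omega(1)})$.

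**Mean-field predictions.** For the teacher in Corollary 1(i), $J(T)/p^4$ remains random in the limit. No deterministic description, including the mean-field equation, can therefore predict the loss at time $T$ to accuracy $o(p^4)$ at these widths.

## 7 Extension to Mirrored Initialization

The same proof shows that the broken symmetry is responsible for the failure.

**Proposition 1.** *Suppose that $p_+=p_-$ and that the light nodes come in pairs $\pm v_j$ of equal weight. Let $n$ be even, draw $w_1,\dots,w_{n/2}$ as before, and put $w_{i+n/2}=-w_i$. Then under (3), $J_\infty=o(p^4)$ with probability $1-o(1)$.*

This initialization and the independent one have the same infinite-width limit. Yet on the teacher of Corollary 1(ii) they lead to different limits of $J_\infty/p^4$.

## 8 Conclusion and Future Work

We computed the limiting loss of a positive two-layered ReLU student, to order $p^4$, for teachers with one heavy direction. It is decided by the most extreme node at initialization, and its law does not change over an exponentially large range of widths. Polynomial over-parameterization therefore does not guarantee convergence, even for orthogonal teachers and Gaussian inputs.

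Several cases are not covered. The race uses exponential growth of the winning nodes, so the proof does not apply to a frozen top layer as in Tian (2017). The trap uses positive top weights and the absence of a linear skip connection. Independent restarts are not ruled out, and when the loss is $o(p^4)$ we do not show that it tends to zero. The results are asymptotic and the exponents are not optimized. It would be useful to find the exact width at which both ends of the heavy direction are reached.

# Supplementary Materials

Differential relations hold almost everywhere in time. We often use $p\le\ell^{-20}$ and $\log(1/p)\le\ell$. Since $c_0$ is small, $d^{-1/100}p^{-C}\le\varepsilon^3$ for each absolute constant $C$ that occurs.

## A Problem Definition

Let $\iota(u)=(\sqrt{k_j}\,u^{\otimes j})_{j\ge0}$, an element of the Hilbert sum of the tensor spaces, and let $R=\int\iota\,d\nu$. Then

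$$2J=\|R\|^2,\qquad\Phi(u)=\langle R,\iota(u)\rangle,\qquad\|\iota(u)-\iota(v)\|^2=2k(1)-2k(u\cdot v)\le\pi|u-v|^2.\tag{6}$$

**Lemma 1.** *If $M(0)\le2$, then for all time $J$ is nonincreasing, $M=O(1)$, and (4) holds.*

*Proof.* We have $\partial J/\partial a_i=\Phi(u_i)$, and the spherical gradient of $\Phi$ is $(I_d-uu^\top)F(u)$. The chain rule gives (4) for both flows, using for (T2) that $o_i^2-|w_i|^2$ is conserved. The inequality $A^2\le2J$ bounds $M$.

For gradient descent, $\nabla_{w_i}J$ is the gradient of $w\mapsto|w|^2\Phi(w/|w|)$ at $w_i$, with $\nu$ held fixed. This gradient is Lipschitz in $w$, because angles are Lipschitz on the sphere. By (6), changing $R$ to $R'$ changes it by $O(|w_i|\,\|R-R'\|)$. Write $W=(w_1,\dots,w_n)$. On $\{M\le C\}$ we have $\|R-R'\|=\sqrt{2\pi}\,\|g_W-g_{W'}\|_{L^2}\lesssim|W-W'|$, and hence

$$|\nabla_{w_i}J|\lesssim|w_i|,\qquad|\nabla_{w_i}J(W)-\nabla_{w_i}J(W')|\lesssim|w_i-w_i'|+|w_i|\,|W-W'|.$$

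So $\nabla J$ is $O(1)$-Lipschitz there. By induction, $J$ is nonincreasing along every step and $M$ stays bounded. During a step the velocity of $w_i$ differs from its current negative gradient by $O(\eta|w_i|)$, which gives (4). ∎

Define

$$\omega_i=\frac{a_i(0)}{M(0)},\quad y_i=\sqrt d\,z_i(0),\quad y_\pm=\max_i(\pm y_i),\quad \bar u=\frac1M\sum_ia_iu_i^\perp,\quad\bar v=\sum_ja_j^*v_j^\perp.$$

**Lemma 2.** *With probability $1-o(1)$, the following hold at time zero.*

1. *$M\le2$, all $a_i\ge n^{-12}$, and $\sum_i\omega_iu_iu_i^\top\preceq(C/d)I_d$.*
2. *$\sum_{\mathcal T}\omega_i\le n^{-1/40}$, $|\sum_{\mathcal C}\omega_iy_i|\le n^{-1/3}$, $\sum_{\mathcal C}\omega_iy_i^2=1+o(1)$, and $\sum_{\mathcal C}\omega_iy_i^4\le4$.*
3. *$|u_i\cdot\bar u|+|u_i\cdot\bar v|\le\theta^2$ for all $i$.*
4. *$\sqrt\ell\le y_\pm\le2\sqrt\ell$ and $|y_+^2-y_-^2|\ge\ell^{-1/4}$.*

*Proof.* Since $\ell\le d^{c_0/20}$, chi-square concentration gives $a_i=(1+o(1))\alpha/n$ for all $i$. An $n\times d$ standard Gaussian matrix has norm $O(\sqrt n)$ with probability $1-o(1)$. This proves item 1.

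The $y_i$ are independent, symmetric and independent of the norms. They satisfy $\mathbb Ey_i^2=1$, $\mathbb Ey_i^4\le3$ and $\Pr(|y_i|>y)\le2e^{-y^2/2}$. Item 2 follows from the Markov and Chebyshev inequalities.

For item 3, condition on $u_i$ and the norms. Sub-Gaussian tails and a union bound give $|u_i\cdot\bar u|\lesssim1/n+\sqrt{\ell/(nd)}$. Since $|\bar v|\le\delta$, we also get $|u_i\cdot\bar v|\lesssim\delta\sqrt{\ell/d}$.

The density of $y_i$ is proportional to $(1-y^2/d)^{(d-3)/2}$. On $|y|\le3\sqrt\ell$ it is $1+o(1)$ times the standard normal density. Put $b_n=2\ell-\log(4\pi\ell)$. For fixed $q$, it follows that $n\Pr(y_i>\sqrt{b_n+2q})\to e^{-q}$. Hence the two variables $(y_\pm^2-b_n)/2$ converge jointly to independent Gumbel variables. Their difference has no atom at zero, which proves item 4. ∎

From now on we work on this event, and all arguments are deterministic.

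## B The Reduced Formula

*Proof of Theorem 1.* Write $\Phi_i=\Phi(u_i)$ and $F_i=F(u_i)$.

**Part (a).** By continuity, it suffices to assume the matrix bound up to some time and to prove it there with $\theta/2$ in place of $\theta$.

Let $u$ be a unit vector and $z=u\cdot e$. Then $u\cdot u_l=zz_l+u\cdot u_l^\perp$, and

$$\sum_la_l(u\cdot u_l^\perp)^2\le3\theta^2,\qquad\sum_ja_j^*(u\cdot v_j)^2\le\delta^2.$$

The function $k$ is Lipschitz, and $k'$ is bounded and $\frac12$-Hölder. Therefore

$$\Phi(u)=\varphi(z)+O(\theta),\qquad F(u)\cdot u=z\varphi'(z)+O(\sqrt\theta),\qquad|F(u)^\perp|\lesssim\theta.\tag{7}$$

For $|z|\le1/2$ the second error is $O(\theta)$, because difference quotients of $k'$ based in $[-\frac12,\frac12]$ are bounded.

Put $\Lambda=|B|+D_++\sqrt\theta$. We have

$$-\lambda\varphi+2z\varphi'=-\lambda A+(2-\lambda)Bz+\sum_{j\ge1}(4j-\lambda)k_{2j}(M_{2j}-p)z^{2j}.$$

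Since $M_{2j}-p\le D$ and $\lambda\le4$, this identity and (5) give the one-sided bounds

$$\Phi_i\le A+C\Lambda,\qquad F_i\cdot u_i\le C\Lambda,\qquad-\lambda\Phi_i+2F_i\cdot u_i\le-\lambda A+C\Lambda.\tag{8}$$

In particular $\dot M\ge-(\lambda A+C\Lambda)M$. By (H1), $\exp(C\int\Lambda)\le p^{-C'}$ with $C'$ absolute.

Fix a unit vector $\zeta\perp e$. Let $q_i=u_i\cdot\zeta$ and $Q=\sum_ia_iq_i^2$. By (4),

$$\dot Q=\sum_ia_i(-\lambda\Phi_i+2F_i\cdot u_i)q_i^2-2\sum_{i,l}a_ia_lk'(u_i\cdot u_l)q_iq_l+O(\delta\sqrt{MQ}).$$

The double sum is nonnegative, because $k'$ has nonnegative Taylor coefficients. Thus

$$\frac d{dt}\frac QM\le C\Lambda\frac QM+C\delta\sqrt{\frac QM},\qquad\text{and so}\qquad\sqrt{Q/M}\le p^{-C}(d^{-1/2}+\delta T)\le\theta/2.$$

**Part (b).** Let $X=\sum_{\mathcal T}a_i|u_i^\perp|^2$. By (4), (7) and (8), $\frac d{dt}(X/M)\le C\Lambda X/M+C\theta$. Hence $X/M\le p^{-C}(n^{-1/40}+\theta T)\le\varepsilon^2$.

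**Part (c).** Let $|z_i|\le1/2$ and put $\Theta=\theta\Delta+\theta^2$. From $|\arcsin z|\le\frac\pi2|z|$ and the Cauchy–Schwarz inequality,

$$\sum_ja_j^*k'(u_i\cdot v_j)v_j=\frac\pi2\sum_ja_j^*v_j+O(\delta^2)$$

in Euclidean norm. For the student, expand $k'(u_i\cdot u_l)$ about $z_iz_l\in[-\frac12,\frac12]$. In the terms that contain a factor $u_l^\perp$, replace $z_l$ by $z_i+O(\Delta)$. Part (a) then gives

$$F_i\cdot e=\varphi'(z_i)+Mk''(z_i^2)z_i\,(u_i\cdot\bar u)+O(\Theta),\qquad F_i^\perp=Mk'(z_i^2)\bar u-\tfrac\pi2\bar v+O(\Theta).\tag{9}$$

Since $\dot z_i=-(1-z_i^2)F_i\cdot e+z_i\,F_i^\perp\cdot u_i+O(1/d)$, we obtain

$$\dot z_i=f(z_i)+O\big(|u_i\cdot\bar u|+|u_i\cdot\bar v|+\Theta\big).$$

Here $\Theta\le2d^{-0.22}\Delta$, because $\Delta\ge d^{-1/2}$. If $\Delta\ge d^{-1/8}$, the bounds $|\bar u|,|\bar v|\le\theta$ finish the proof.

Otherwise all nodes have had $|z_l|\le1/2$ up to the present time, by (H1). On this time interval the numbers $\Phi_l$ agree across nodes up to $O(\Delta+\theta)$, and so do the numbers $F_l\cdot u_l$. Differentiating $\bar u$ and using (9) gives

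$$\dot{\bar u}=\big(F_i\cdot u_i-Mk'(z_i^2)\big)\bar u+\tfrac\pi2\bar v+O(\Theta).$$

Consequently

$$\tfrac d{dt}(u_i\cdot\bar v)=(F_i\cdot u_i)(u_i\cdot\bar v)+O(\theta^2),$$

$$\tfrac d{dt}(u_i\cdot\bar u)=\big(2F_i\cdot u_i-Mk'(z_i^2)\big)(u_i\cdot\bar u)+\tfrac\pi2\,u_i\cdot\bar v+O(\Theta).$$

Both growth rates are at most $C\Lambda$, and $\Theta$ is nondecreasing. By Lemma 2, $|u_i\cdot\bar u|+|u_i\cdot\bar v|\le p^{-C}\Theta\le d^{-1/5}\Delta$. ∎

## C Trapping Region Analysis

*Proof of Theorem 2.* Put $\rho=2p_-$ and

$$\psi(z)=\frac{\gamma\rho^2}2\Big[(z+\rho)^2-(1+\rho)^2\frac{h(z)}{h_1}\Big]=\sum_j\psi_jz^j.$$

Let $R^\circ$ have components $\psi_jk_j^{-1/2}e^{\otimes j}$ where $k_j>0$, and zero components elsewhere. Then $\psi(u\cdot e)=\langle R^\circ,\iota(u)\rangle$. Since $2+1/h_1=2/\gamma$,

$$\|R^\circ\|^2=\frac{\gamma^2\rho^4}4\Big(2+\frac1{h_1}\Big)+O(\rho^5)=\frac{\gamma\rho^4}2+O(\rho^5).$$

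We have $h(z)\le h_1z^4$, and $|z+\rho|\ge(1+\rho)z^2$ on $[-\frac12,-4\rho]\cup[0,1]$. So $\psi\ge0$ on these intervals, while $\psi\ge-C\rho^6$ on $[-4\rho,0]$. Also

$$\psi(1)=0,\qquad\psi(0)=\gamma\rho^4/2,\qquad\psi(-1)=-2\gamma\rho^3.$$

Whenever all $z_i\ge-1/2$, it follows that

$$\langle R,R^\circ\rangle=\sum_ia_i\psi(z_i)-\psi(0)-p_-\psi(-1)+O(\delta)\ge\frac{\gamma\rho^4}2-O(p^5).$$

Expanding the square,

$$0\le\|R-R^\circ\|^2\le2J-8\gamma p_-^4+O(p^5).\tag{10}$$

The loss is nonincreasing. As long as all $z_i\ge-1/2$, (10) therefore gives both $J=4\gamma p_-^4+o(p^4)$ and $\|R-R^\circ\|=o(p^2)$. By (6), the spherical gradients of $\Phi(u)$ and $\psi(u\cdot e)$ then differ by $o(p^2)$ everywhere. Hence

$$\dot z_i=-(1-z_i^2)\psi'(z_i)+o(p^2).$$

For $0<|z|\le1/2$ we have $h'(z)/z\le2h'(1/2)=\frac23h_1$. On $[-\frac12,-\frac14]$ this gives $\psi'(z)\le\frac{\gamma\rho^2}2(\frac43z+O(\rho))\le-c\rho^2$. Every node in that interval has $\dot z_i>0$, so no node ever reaches $-1/2$. ∎

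## D Convergence Analysis

Replacing $e$ by $-e$ exchanges $p_+$ and $p_-$. We may thus assume that $s=+$, that is, $y_+>y_-$.

### D.1 The induction hypotheses

Define a reference trajectory $b$ and a scale $r$ by

$$\dot b=f(b),\quad b(0)=0,\qquad\qquad\dot r=-Dr,\quad r(0)=d^{-1/2}.$$

Put $\xi_i=z_i-b$ and $Y_i=\xi_i/r$, so that $Y_i(0)=y_i$. Let

$$V=\sum_{\mathcal C}a_iz_i^2,\qquad P=\sum_{\mathcal T}a_i,\qquad Z=h_1V-\kappa D,\qquad N=|A|+|B|,\qquad G=V+|D|.$$

Let $t_0=C_0\ell$ and $t_1=C_1\ell/p$, with large absolute constants fixed in Lemmas 3 and 4. The accumulated cubic drift is measured by

$$I(t)=\int_0^t2Er^2,\qquad E=\tfrac16(V+5D)_+\,\mathbf 1_{\{t\ge t_1\}}.$$

Let $t_*\le T$ be the largest time such that (H1) and the following hold on $[0,t_*]$:

$$M_2\le3p,\qquad\Delta\le p^{-4}r;\tag{H2}$$

$$\tfrac12\omega_i\le a_i/M\le2\omega_i,\qquad|Y_i-y_i|\le\tfrac14(1+|y_i|)\qquad(i\in\mathcal C);\tag{H3}$$

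$$I\le2/\ell.\tag{H4}$$

All these inequalities are strict at time zero. We show that they remain strict on $[0,t_*]$, which forces $t_*=T$. Until then, every statement is restricted to $[0,t_*]$. In particular, "an event occurs by time $t$" means that it does so unless $t_*$ comes first.

By (H3), the $L^2(\omega)$ distance between $(Y_i)$ and $(y_i)$ on the core is at most $\frac12+o(1)$. Lemma 2 and the triangle inequality give

$$V\asymp M(b^2+r^2),\qquad\sum_{\mathcal C}a_iz_i^4\lesssim M(b^4+r^4).\tag{11}$$

Theorem 1(b) gives

$$V+P=p+D+O(\varepsilon),\qquad\text{so}\qquad V,P,G\lesssim p.\tag{12}$$

The errors in Theorem 1(a) and (c) are $O(\varepsilon)$. By (H2), the error in (c) is also $O(\varepsilon r)$.

### D.2 The moments

**Lemma 3.** *We have $M\le2$, $b^2+r^2\lesssim p$ and $P\lesssim pM$ throughout. Moreover $D<0$ on $[0,t_0]$, and $|M-1|\le0.1$ for $t\ge t_0/2$.*

*Proof.* Since $|M_1|\le\sqrt{MM_2}$ and $|m|\le2p$, we have $|B|\lesssim\sqrt p$. Thus $\varphi=M-1+O(\sqrt p)$ on $[-1,1]$, and

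$$\dot M=\lambda M\big(1-M+O(\sqrt p)\big).$$

As $M(0)\ge n^{-12}$, the claims about $M$ follow for large $C_0$.

On $[0,t_0]$ the ratios $a_i/a_l$ change by factors $1+o(1)$, so $P\le\varepsilon M$. Also $r\le2d^{-1/2}$ there, because $|D|\le2p$. Hence $B=\frac\pi2Mb+O(p)$ and

$$\dot b=-(1-b^2)\big(\tfrac\pi2Mb+O(p)\big).$$

This gives $|b|\lesssim p\ell$ and $M_2\lesssim p^2\ell^2$, so $D<0$. For $t\ge t_0$ the remaining bounds follow from (11) and (12). ∎

For $t\ge t_0/2$, (11) gives $\sum_{\mathcal C}a_iz_i^4\lesssim V^2$. With Theorem 1(b), $|M_{2j}-P|\lesssim V^2+j\varepsilon$ for $j\ge2$. Therefore

$$\varphi(z)=A+Bz+\tfrac12Dz^2-(V-D)h(z)+H(z),\tag{13}$$

where $|H(z)|\lesssim(V^2+\varepsilon)z^4$ on $[-1,1]$. For $|z|\le1/2$ we also have $|H'(z)|\lesssim(V^2+\varepsilon)|z|^3$ and $|H''(z)|\lesssim(V^2+\varepsilon)z^2$.

**Lemma 4.** *For $t\ge t_0$ we have $N\lesssim p^2$. With $\mathcal E=pN+pV^2+\varepsilon\lesssim p^3$,*

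$$\dot N\le-N+C(pG+\varepsilon),\tag{14}$$

$$\dot V=-2DV+O(\mathcal E),\qquad\dot P=\lambda P\big(Z+O(N+V^2)\big)+O(\varepsilon),\tag{15}$$

$$\dot D=-(2V+\lambda\kappa P)D+\lambda h_1PV+O(\mathcal E),\qquad\dot Z=DV-\lambda\kappa PZ+O(\mathcal E).\tag{16}$$

*Furthermore $D\le p/2$ throughout, and $D\le Cp^2$ until $P$ first reaches $p^2$. For $t\ge t_1$,*

$$D\ge cPV/p-Cp^2,\qquad Z\ge cV^2/p-Cp^2,\qquad\text{and hence}\qquad-Cp^2\le D\le V+Cp^2.\tag{17}$$

*Proof.* Let $t\ge t_0/2$. Since $\dot u_i$ is tangent to the sphere, $|\dot z_i|\lesssim\sqrt{1-z_i^2}$. By Theorem 1(b), $\sum_{\mathcal T}a_i|\dot z_i|\lesssim\varepsilon$. We also have

$$\sum_{\mathcal C}a_iz_i=M_1+O(P)=O(|B|+p).\tag{18}$$

By (13), $\varphi=A+Bz+O((G+\varepsilon)z^2)$ everywhere, and $\varphi'=B+Dz+O((G+\varepsilon)|z|^3)$ on the core. Differentiating $M$ and $M_1$ gives

$$\dot A=-\lambda MA+O(\sqrt p\,N+pG+\varepsilon),\qquad\dot B=-\tfrac\pi2MB+O(\sqrt p\,N+pG+\varepsilon).$$

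This proves (14), and then $N\lesssim p^2$ for $t\ge t_0$.

The same expansions, together with (18), give

$$\dot V=\sum_{\mathcal C}a_i\big[-\lambda z_i^2\varphi(z_i)+2z_if(z_i)\big]+O(\varepsilon)=-2DV+O(\mathcal E).$$

In $\dot P$ we may replace each $z_i$ by its sign, at cost $O(\varepsilon)$. By (13), $\varphi(\pm1)=-Z+O(N+V^2+\varepsilon)$. This proves (15). Since $\dot D=\dot V+\dot P+O(\varepsilon)$, (16) follows.

At $D=p/2$, (12) gives $V\le2p$ and so $Z\le-cp$. Then $\dot D=-2DV+\lambda PZ+O(p^3)<0$, so $D\le p/2$ throughout. If $P\le p^2$ and $D\ge0$, then $\dot D\le-cpD+Cp^3$. This gives the second upper bound on $D$.

While $D\le-p/2$, the scale $r$ grows at rate at least $p/2$. Since $r(t_0)\ge d^{-1/2}$ and $r\lesssim1$, the value $D=-p/2$ is reached within time $O(\ell/p)$. At that value $\dot D>0$, so afterwards $D\ge-p/2$ and $V+P\asymp p$. Rewrite the equation for $Z$ as

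$$\dot Z=-(V/\kappa+\lambda\kappa P)Z+\gamma V^2+O(p^3).$$

Both $D$ and $Z$ now have damping rates of order $p$. By (15),

$$\tfrac d{dt}(PV)=O(pPV+p^4),\qquad\tfrac d{dt}V^2=O(pV^2+p^4).$$

So for a small constant $c$, each of $U=D-cPV/p$ and $U=Z-cV^2/p$ satisfies $\dot U\ge-\Gamma U-Cp^3$, where $\Gamma\asymp p$ is the corresponding damping rate. Initially $|U|\lesssim p$. After a further time $O(\ell/p)$ we get $U\ge-Cp^2$, which is (17) for large $C_1$. ∎

### D.3 Individual nodes

We say that node $i$ is *in the window* if $|\xi_i|\le p^{0.4}$. Since $r\lesssim\sqrt p$, a node on the boundary of the window has

$$|Y_i|\gtrsim p^{-0.1}\ge\ell^2.\tag{19}$$

By (H3), core nodes are always in the window. In particular they satisfy $|z_i|<1/4$.

**Lemma 5.** *The inequalities in (H3) are strict, and $|b|\lesssim p+r/\ell$ for $t\ge t_0$. If a node stays in the window during $[t',t]$ and $|Y_i(t')|\ge\sqrt\ell/4$, then $Y_i$ keeps its sign and*

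$$Y_i(t)^{-2}=Y_i(t')^{-2}-\big(I(t)-I(t')\big)+O(\ell^{-5/2}).\tag{20}$$

*Proof.* Let $\beta=\sup_t|\sum_{\mathcal C}a_iY_i|$, which is $O(1)$ by (H3). For $t\ge t_0$, (18) gives $|b|\lesssim p+r\beta$.

Put $w=2p^{0.4}$ and let $|z|\le w$. Before $t_1$, (5) gives

$$f'(z)=-D+O(|B|w+pw^2).$$

After $t_1$, (13) and (17) give

$$f'(z)=-D+3Ez^2+O(|B|w+pw^4+p^2w^2).$$

Integrate these formulas from $b$ to $z_i$, and use $z_i^3-b^3=\xi_i(\xi_i^2+3\xi_ib+3b^2)$. The term $-D$ cancels against $\dot r/r$. For a node in the window we obtain

$$\dot Y_i=\tfrac12\dot I\,Y_i\big(Y_i^2+O(\beta|Y_i|+\beta^2)\big)+O(\mu|Y_i|+\varepsilon),\tag{21}$$

where

$$\mu=|B|w+pw^2\mathbf 1_{\{t<t_1\}}+pw^4+p^2w.$$

The last term of $\mu$ also covers the $O(p)$ part of $b$. By (H1), $\int\mu\lesssim p^{1/3}$.

For a core node, insert (H3) and (H4) into (21). This gives

$$|Y_i-y_i|\le\frac{2|y_i|^3+C(1+y_i^2)}\ell\le\frac{1+|y_i|}6,\tag{22}$$

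where we used $y_i^2\le\ell/16$.

On the core, $|\varphi(z_i)-A|\lesssim|B|w+|D|w^2+pw^4$. By (H1) and (17), $\int|D|\lesssim\log(1/p)+pt_1+\tau\lesssim\ell$. So the ratio of any two core weights changes by a factor $1+O(p^{1/3})$. As $P\lesssim pM$, we get $a_i/M=\omega_i(1+O(p^{1/3}))$. Thus (H3) is strict. With (22) and Lemma 2, this also improves the bound on $\beta$ to $\beta\lesssim1/\ell$.

Finally, while $|Y_i|\ge\sqrt\ell/5$, (21) becomes

$$\tfrac d{dt}Y_i^{-2}=-\dot I\,\big(1+O(\ell^{-3/2})\big)+O\big((\mu+\varepsilon)/\ell\big).$$

Integrating with (H4) gives (20). Since $I$ is nondecreasing, (20) in turn keeps $|Y_i|>\sqrt\ell/5$. ∎

By (11) and Lemma 5, for $t\ge t_0$,

$$r^2\lesssim V\lesssim r^2+p^2.\tag{23}$$

### D.4 The race

**Lemma 6.** *We have $t_*=T$, and every node satisfies $z_i\ge-2p^{0.4}$ on $[0,T]$. On $[3p^{-2},T]$ we have $P\ge p/2$ and $G\lesssim p^2$.*

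*Proof.* **The first exit.** Let $t_2$ be the first time that a node reaches the boundary of the window. Since $I=0$ on $[0,t_1]$, (19) and (20) show that $t_2>t_1$ and that all $|Y_i|\lesssim\sqrt\ell$ on $[0,t_1]$.

Apply (20) to the node with $y_i=y_+$. On $[0,t_2]$ it gives

$$I\le y_+^{-2}+O(\ell^{-5/2}).\tag{24}$$

As long as (24) holds, (20) and Lemma 2 show that every tail node with $y_i<0$ satisfies

$$Y_i^{-2}\ge y_-^{-2}-y_+^{-2}-O(\ell^{-5/2})\ge\tfrac1{16}\ell^{-9/4}-O(\ell^{-5/2}).\tag{25}$$

Such a node has $|Y_i|\lesssim\ell^{9/8}$, so by (19) it stays strictly inside the window. The first exit is therefore on the positive side.

Let $t_3$ be the first time that $P=p^2$. By Theorem 1(b), $P\lesssim\varepsilon^2$ up to $t_2$, so $t_3>t_2$. On $[t_1,t_3]$, Lemma 4 gives $|D|\lesssim p^2$. By (12) and (23), on this interval

$$V=p+O(p^2),\qquad r^2\asymp p,\qquad\dot I\asymp p^2.$$

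Now (H4) gives $t_2\le t_1+C/(p^2\ell)\le p^{-2}$.

**Growth of the winner.** Let $i$ be a node with $\xi_i(t_2)=p^{0.4}$. It belongs to the tail. On $[t_2,t_3]$ and for $|z|\le1/2$, (13) gives

$$f(z)-f(0)=(1-z^2)\,p\,h'(z)+O(p^2|z|).$$

In particular $f(b)-f(0)=O(p^{5/2})$. Since $h'(z)\ge z^3/6$ for $z\ge0$, we get $\dot\xi_i\ge cp\,\xi_i^3$ whenever $p^{0.4}\le\xi_i\le2/5$. Thus, unless $t_3$ comes first, $\xi_i$ reaches $2/5$ within time $O(p^{-1.8})$ and stays at least $2/5$ until $t_3$. From then on $\varphi(z_i)=-ph(z_i)+O(p^2)\le-cp$, so $\dot a_i\ge cp\,a_i$.

This node has $a_i\ge e^{-C\ell}$ throughout. That follows from (8), (H1), Lemma 2 and $\int|A|\lesssim t_0+\tau\lesssim\ell$. Since $P\ge a_i$,

$$t_3-t_2\lesssim p^{-1.8}+\ell/p\lesssim p^{-1.8}.$$

If $p^2\le P\le p/2$, then (12) and (17) give $V\ge p/3$ and $Z\ge cp$. By (15), $\dot P\ge cpP$. Hence $P\ge p/2$ from a time $t_4$ onward, where $t_4-t_2\lesssim p^{-1.8}$. In particular $t_4\le2p^{-2}$.

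**Contraction of the other nodes.** For $t\ge t_4$, (17) and (23) give $D\ge cr^2-Cp^2$. Thus

$$\tfrac d{dt}r^{-2}=2Dr^{-2}\ge c-Cp^2r^{-2}.$$

Together with $r^2\lesssim p$, this yields

$$r^2\lesssim p^2+\frac1{t-t_4+1/p}.$$

Since $G\lesssim r^2+p^2$, we obtain $G\lesssim p^2$ for $t\ge3p^{-2}$. Also $\dot I\lesssim(r^2+p^2)^2$, so for all $t\ge t_2$,

$$I(t)-I(t_2)\lesssim p^2(t_4-t_2)+p+p^4T\lesssim p^{0.2}\le\ell^{-4}.$$

Thus (24) holds on all of $[0,t_*]$. As $y_+^2\ge\ell$, (H4) is strict. By (25), the negative tail nodes never leave the window.

A positive tail node keeps $\xi_i>0$. Indeed, Lemma 5 preserves its sign from time zero, and by (19) it does so again after each return to the window. Core nodes stay in the window. Therefore all $z_i\ge-2p^{0.4}$.

**The remaining hypotheses.** We have $\int|B|\lesssim\sqrt p\,t_0+p^2T\lesssim\tau$ and $\int_0^{t_2}D_+\lesssim1$. For $t\ge t_2$, (17) and (23) give $\frac d{dt}r^{-2}\le C+Cp^2r^{-2}$, so $r\gtrsim p\,e^{-C\tau}$. Since $D_+\le D+Cp^2$ there,

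$$\int_{t_2}^tD_+\le\log\frac{r(t_2)}{r(t)}+C\tau\le\tfrac12\log(1/p)+C\tau.$$

As $\tau=o(\log(1/p))$, the integral bound in (H1) is strict. Its other two bounds were improved above.

Lemma 4 gives $M_2\le3p/2$. For $t\ge t_1$ we have $r\ge p^2$ and $\Delta\le3$. For $t\le t_1$, the bound $|Y_i|\lesssim\sqrt\ell$ and (H1) give

$$\Delta(t)\lesssim\sqrt\ell\,\max_{t'\le t}r(t')\le\sqrt\ell\,p^{-2}r(t).$$

So (H2) is strict as well, and $t_*=T$. ∎

### D.5 The limiting loss

**Lemma 7.** *At time $T$, $V=4p_-^2+o(p^2)$ and $J=\gamma V^2/4+o(p^4)$.*

*Proof.* By Lemma 6 and (14), $N\lesssim p^3$ for $t\ge4p^{-2}$. Then (16) reads $\dot Z=-\lambda\kappa PZ+O(p^4)$. So for $t\ge5p^{-2}$ we have $|Z|\lesssim p^3$, that is,

$$D=\gamma V+O(p^3).$$

With (23), this gives $\frac d{dt}r^{-2}\ge c-Cp^3r^{-2}$. Hence $r(T)^2\lesssim1/T=o(p^2)$, and $V(T)=b(T)^2+o(p^2)$.

All overlaps exceed $-1/2$, so Theorem 1(b) gives $\sum_{\mathcal T}a_iz_i=P+O(\varepsilon)$. At time $T$,

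$$m+O(p^3)=M_1=(M-P)b+P+o(p).$$

Here $M-P=1+o(1)$, $P=p+O(p^2)$ and $m=p-2p_-+O(\delta)$. Therefore $b=-2p_-+o(p)$, which gives the value of $V$.

Finally, integrate Theorem 1(a) against $\nu$:

$$2J=A^2+\tfrac2\pi B^2+\tfrac12D^2+\sum_{j\ge2}k_{2j}(M_{2j}-p)^2+O(\theta).$$

For $j\ge2$ we have $M_{2j}-p=-(V-D)+O(V^2+j\varepsilon)$ and $|M_{2j}-p|\lesssim p$. Since $\sum_j jk_{2j}<\infty$, the sum equals $h_1(V-D)^2+O(p^5)$. Using $h_1(1-\gamma)=\gamma/2$,

$$2J=\big(\tfrac12\gamma^2+h_1(1-\gamma)^2\big)V^2+o(p^4)=\tfrac12\gamma V^2+o(p^4).\qquad∎$$

*Proof of Theorem 3.* Lemmas 6 and 7 show that at time $T$ all $z_i\ge-1/4$ and $J=4\gamma p_-^4+o(p^4)$. For uniformity, it suffices to consider sequences of admissible parameters, with initializations satisfying Lemma 2, along which $p_-/p$ converges. If the limit is positive, apply Theorem 2. If it is zero, then $0\le J(t)\le J(T)=o(p^4)$ for all $t\ge T$. ∎

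*Proof of Corollaries 1 and 2.* In the two orthogonal examples, $\sum_ja_j^*v_jv_j^\top\preceq I_d/(d-1)$. For $K\ge d$ random directions, this matrix has norm $O(1/d)$ with probability $1-o(1)$. So (2) holds, and Corollary 1 is Theorem 3 with $(p_+,p_-)=(p,0)$ or $(p/2,p/2)$. Corollary 2 follows from part (ii) with $p=d^{-c_0}$ and with $p=(\log n)^{-20}$. Both choices satisfy (3). ∎

## E Extension to Mirrored Initialization

*Proof of Proposition 1.* The dynamics preserves the pairing, so $B\equiv0$ and $b\equiv0$. Lemma 2 holds by the same proof applied to the $n/2$ independent nodes, except that now $y_+=y_-$.

The gap between $y_+$ and $y_-$ was used only in (25), to keep the negative tail nodes in the window. That served two purposes before time $T$ and at time $T$. It showed that a positive node exits at time $t_2$, which now follows from the pairing. It also bounded the overlaps from below, which was used to identify $b(T)$. Here $b(T)=0$.

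All other steps of Lemmas 3–7 are unchanged. They give $V(T)=o(p^2)$ and $J_\infty\le J(T)=\gamma V(T)^2/4+o(p^4)=o(p^4)$. ∎
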